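# The Price of a Guarantee in Repeated Two-Player Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players repeat a win-lose coordination game until they first win. They follow a common protocol that cannot refer to the names of choices or players. We ask how early a win can be guaranteed, and what a guarantee costs in expected time. We show that if a win can be guaranteed at all in a game with at most $m$ choices per player, then it can be guaranteed in $\lceil m/2\rceil$ rounds. One polynomial-time protocol achieves this in all such games. The bound is tight for every $m$, and for odd $m$ only the choice matching game $\mathsf{CM}_m$ attains it.

We then relax the deadline by $s$ spare rounds. For $\mathsf{CM}_m$ with $m$ odd, we determine the least expected time by an exact recursion. For fixed $s$, it is asymptotic to $m^{1/3^s}$ times an explicit constant that comes from the Airy function. It stays bounded exactly when $s\ge\log_3\ln m-O(1)$. Up to a constant factor, the same upper bounds hold in every two-player game with at most $m$ choices per player in which a win can be guaranteed.

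## 1 Introduction

In a *win-lose coordination game* (WLC-game), two players pick choices simultaneously, and either both win or both lose. In the repeated game they see the earlier choices and continue until the first win. They share a protocol, but have no common names for the choices or for themselves. A protocol can be judged by its *expected coordination time* (ECT) or by its *guaranteed coordination time* (GCT).

The basic example is the *choice matching game* $\mathsf{CM}_m$, where the players must pick the same one of $m$ indistinguishable rows. Kuusisto and Rönnholm [7] solved it for both measures. For odd $m\ge 7$, their two solutions are very different.

- The *wait-or-move protocol* WM randomizes between the two rows picked in the first round. It is the unique protocol with the optimal ECT, $3-\frac2m$. It guarantees nothing.
- The *loop avoidance protocol* LA always picks a row that nobody has picked. It is the unique protocol with the optimal GCT, $\lceil m/2\rceil$. Its ECT is $(m+2)/3$.

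Suppose that the players must win by a deadline, but would also like to win early on average. How much does the guarantee cost them? To ask this about arbitrary games, one must first know which deadlines can be met. The most difficult games for the average case were identified in [7], but the worst case was analysed there only for choice matching games.

**Our contributions.** We answer both questions for two players. Call a game *solvable* if some protocol has a finite GCT in it. We view a game as the bipartite graph of its winning pairs, and call it an *$m$-choice game* if its larger side has $m$ vertices. A *free polarity* is an automorphism of order two that exchanges the sides and maps no vertex to a neighbour.

**Theorem A.** *A two-player WLC-game is solvable if and only if it has no free polarity. A single polynomial-time protocol has GCT at most $\lceil m/2\rceil$ in every solvable $m$-choice game. For every $m$, some solvable $m$-choice game has optimal GCT $\lceil m/2\rceil$. For odd $m$, the only such game is $\mathsf{CM}_m$.*

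For odd $m$, let $E(m,s)$ be the least ECT in $\mathsf{CM}_m$ among protocols with GCT at most $\lceil m/2\rceil+s$. For real $x\ge3$ and integers $s\ge0$, put

$$
\sigma(x)=\log_3\ln x,\qquad
\rho(x,s)=\begin{cases}x^{3^{-s}}&\text{if } s\le\sigma(x),\\ 2^{\sigma(x)-s}&\text{if } s>\sigma(x).\end{cases}
$$

**Theorem B.** *For all odd $m\ge7$ and all $s\ge 0$,*

$$
\frac{\rho(m,s)}{600}\ \le\ E(m,s)-\Bigl(3-\frac2m\Bigr)\ \le\ 31\,\rho(m,s).
$$

*For fixed $s$ and odd $m\to\infty$,*

$$
E(m,s)\sim\kappa^{\frac32(1-3^{-s})}\Bigl(\frac m3\Bigr)^{3^{-s}},\qquad\text{where }\ \kappa=\frac{\Gamma(1/3)}{6^{1/3}\,\Gamma(2/3)}\approx1.089 .
$$

*Moreover, every solvable two-player $m$-choice game with $m\ge3$ has a protocol with GCT at most $\lceil m/2\rceil+s$ and ECT at most $3+31\rho(m,s)$.*

Thus each spare round takes a cube root of the price of the guarantee until the price is of constant order. From then on the price decays like $2^{-s}$. The table summarizes this, with rounded constants. Its first and last rows are the cases solved in [7].

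| Deadline | Least ECT in $\mathsf{CM}_m$ for large odd $m$ |
|---|---|
| $\lceil m/2\rceil$ | $(m+2)/3$ |
| $\lceil m/2\rceil+1$ | $\sim0.755\,m^{1/3}$ |
| $\lceil m/2\rceil+2$ | $\sim0.991\,m^{1/9}$ |
| $\lceil m/2\rceil+\lceil\log_3\ln m\rceil+t$, with $t\ge0$ | $3-\frac2m+\Theta(2^{-t})$ |
| none | $3-\frac2m$ |

We also show that for every fixed $s$ and all sufficiently large odd $m$, the game $\mathsf{CM}_m$ is the uniquely most difficult solvable $m$-choice game under the deadline $\lceil m/2\rceil+s$.

**Related work.** Repeated coordination without a common language goes back to Crawford and Haller [4]. Goranko, Kuusisto and Rönnholm [5] study when eventual coordination can be guaranteed in WLC-games, for instance with the help of a hierarchy among the players, but do not consider optimal protocols. The closest work is [7], whose model we use. Our impossibility arguments (Lemmas 2.4 and 2.5) are the symmetry arguments of [7, Section 5], of a kind familiar from anonymous networks [1]. What is new in Theorem A is that a free polarity is the only obstruction, together with the sharp time bound and its extremal game. We know of no earlier result on the trade-off in Theorem B.

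**Techniques used.** The protocol in Theorem A uses *individualization and refinement*, a standard method in graph isomorphism testing. Classifying the cells of a stable colouring by the edges inside and between them is also standard; see [2]. Bounding the number of vertices that must be singled out is the theme of [8] and [6], which concern the logical definability of graphs. In our setting each failed round singles out one vertex on each side, and the players can make it create at least two new cells.

For Theorem B, the players use their old choices as signals. A player who repeats an old choice risks wasting a round, but only if the other player sends the same signal at the same time. In $\mathsf{CM}_m$, the optimal amount of risk satisfies a discrete Riccati equation, whose scaling limit is solved by the Airy function.

## 2 Preliminaries

We recall the two-player case of the definitions in [7].

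**Definition 2.1.** A **WLC-game** $G$ is a finite bipartite graph with non-empty sides $C_1,C_2$ and no isolated vertices. The vertices in $C_i$ are the **choices** of player $i$, and the edges are the winning pairs. It is an **$m$-choice game** if $\max\{|C_1|,|C_2|\}=m$. The game $\mathsf{CM}_m$ consists of $m$ disjoint edges, called **rows**.

A **stage** is a game together with a **history** $(c_1,d_1),\dots,(c_t,d_t)$ of non-winning pairs in $C_1\times C_2$. We identify $G$ with its initial stage, where $t=0$. A **renaming** between stages of equal length is a graph isomorphism that preserves or exchanges the two sides and maps each set $\{c_i,d_i\}$ onto the corresponding set of the other history. A **swap** is a renaming of a stage onto itself that exchanges the sides.

**Definition 2.2.** A **protocol** assigns to each stage a probability distribution on $C_1$ and one on $C_2$, which the players sample independently. All protocols are **structural**: renamings preserve the probabilities of choices. The **ECT** from a stage is the expected number of rounds up to and including the first win. The **GCT** is the least number of rounds within which a win is certain, or $\infty$ if there is no such number. A game is **solvable** if some protocol has a finite GCT from its initial stage.

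To specify a protocol, it suffices to treat one stage of each renaming class, using distributions invariant under the renamings of that stage onto itself. Where we specify nothing, the players choose uniformly.

Suppose that the history is non-empty and a renaming-invariant rule singles out one player as the *leader*. The players can then **follow the leader**: the leader repeats her last choice, and the other player picks a uniformly random neighbour of it. This wins at once.

**Lemma 2.3.** *If a stage has a non-empty history and no swap, then some protocol wins from it in one round.*

*Proof.* Declare either player the leader, and transfer this decision along renamings. The result is well defined, since two conflicting renamings would yield a swap. ∎

A **polarity** of $G$ is a swap $h$ of $G$ with $h^2=\mathrm{id}$. It is **free** if no choice $c$ is adjacent to $h(c)$.

**Lemma 2.4.** *A game with a free polarity $h$ is not solvable.*

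*Proof.* Suppose that $h$ is a swap of the current stage, as it is initially. If player 1 picks $c$ with positive probability, then player 2 picks $h(c)$ with the same probability. The pair $(c,h(c))$ loses, and $h$ is a swap of the resulting stage. Hence arbitrarily long losing plays have positive probability. ∎

A row of $\mathsf{CM}_m$ is **touched** if one of its choices has been picked. A stage of $\mathsf{CM}_m$ is **paired** if the touched rows have a fixed-point-free involution $\tau$ such that in each round the players picked rows $x$ and $\tau(x)$ for some $x$.

**Lemma 2.5.** *A stage of $\mathsf{CM}_m$ has a swap if and only if it is paired. If $m$ is odd, then from a paired stage with $u$ untouched rows every protocol has GCT at least $(u+1)/2$.*

*Proof.* A swap permutes the rows and exchanges the two rows picked in each round, so a stage with a swap is paired. Conversely, extend $\tau$ by the identity on the untouched rows. Sending each player's choice in row $x$ to the other player's choice in row $\tau(x)$ gives a swap.

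Now let $u\ge3$. If player 1 may pick a touched row $x$, then player 2 may pick $\tau(x)$. This loses and leaves a paired stage with the same $u$. Otherwise both players choose uniformly among the untouched rows, since renamings permute these arbitrarily. They may then pick different rows, leaving a paired stage with $u-2$ untouched rows. So $(u-1)/2$ consecutive failures have positive probability. ∎

## 3 A Protocol for All Solvable Games

Given a stage, colour each choice by the set of rounds in which it was picked. The colour does not record whose choice it is. Then apply *colour refinement*: repeatedly replace the colour of each choice by that colour together with the multiset of its neighbours' colours, until no class splits. The final classes are the **cells** of the stage.

We use the following standard facts (see, e.g., [2]). For cells $P$ and $Q$, all choices in $P$ have the same number $\deg(P,Q)$ of neighbours in $Q$. The cells form the coarsest partition with this property that refines the initial colouring. In particular, the cells of a later stage refine those of an earlier one. Sorting the colours at each step gives an order on the cells that renamings preserve. All of this takes polynomial time.

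A cell is **balanced** if it contains equally many choices of both players, and this common number is its **size**. A stage is balanced if all its cells are. In a balanced stage of an $m$-choice game the sizes sum to $m$, and cells $P,Q$ of sizes $p,q$ satisfy

$$p\deg(P,Q)=q\deg(Q,P).\tag{1}$$

We say that $P$ is **homogeneous** to $Q$ if $\deg(P,Q)\in\{0,q\}$. By (1), this relation is symmetric. Two cells that are not homogeneous to each other both have size at least 2.

**Definition 3.1.** A cell $P$ of size $p$ in a balanced stage is

- **winning** if $\deg(P,P)=p$;
- **idle** if $\deg(P,P)\in\{0,p-1\}$ and $P$ is homogeneous to every other cell;
- **active** otherwise.

**Definition 3.2.** The **cell splitting protocol** (CS) is as follows. At a balanced stage, both players pick uniformly from their choices in the first winning cell or, if there is none, in the first active cell. At an unbalanced stage with a non-empty history, they follow the leader, who is the player with more choices in the first unbalanced cell. In all other cases they choose uniformly.

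In $\mathsf{CM}_m$ with $m$ odd, CS plays exactly as LA does. The next two lemmas show that in a solvable game CS never runs out of useful cells and always makes progress.

**Lemma 3.3.** *If all cells of some balanced stage of $G$ are idle, then $G$ has a free polarity.*

*Proof.* In each cell $P$, match the choices of player 1 with those of player 2. If $\deg(P,P)=0$, use any perfect matching. Otherwise each choice has exactly one non-neighbour on the other side of $P$, and we match these. Let $h$ exchange matched choices. Then $h^2=\mathrm{id}$, and no choice $c$ is adjacent to $h(c)$.

Let $c\in P$ and $d\in Q$ belong to different players. If $P\ne Q$, they are adjacent exactly when $\deg(P,Q)>0$. If $P=Q$, they are adjacent exactly when $\deg(P,P)>0$ and $d\neq h(c)$. Both conditions are preserved by $h$, so $h$ is an automorphism. ∎

**Lemma 3.4.** *Let a balanced stage of an $m$-choice game have $r$ cells, and let $P$ be an active cell of size $p$. Suppose that the players pick non-adjacent choices $c,d\in P$. Then in the next stage:*

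1. *$P$ splits into at least two cells, and into at least three if $1\le\deg(P,P)\le p-2$;*
2. *every other cell that is not homogeneous to $P$ splits.*

*Consequently the next stage has at least $r+2$ cells. Also, $r\le m-2$.*

*Proof.* Since $P$ is active, either $1\le\deg(P,P)\le p-2$, or some other cell $Q$ is not homogeneous to $P$. In the first case $p\ge3$. In the second, both $P$ and $Q$ have size at least 2. Hence $p\ge2$ and $r\le m-2$.

The new round separates $\{c,d\}$ from the rest of $P$. Refinement then separates the choices that have a neighbour in $\{c,d\}$ from those that have none. On the side of $d$, these are the neighbours and the non-neighbours of $c$. A cell that is not homogeneous to $P$ contains both kinds. If $1\le\deg(P,P)\le p-2$, then so does $P\setminus\{c,d\}$. This proves both claims, and each of the two cases above gives at least two additional cells. ∎

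**Lemma 3.5.** *Let $G$ be an $m$-choice game with no free polarity. From a balanced stage with $r$ cells, CS has GCT at most $\lfloor(m-r)/2\rfloor+1$.*

*Proof.* We use downward induction on $r\le m$. If there is a winning cell, one round suffices. Otherwise there is an active cell by Lemma 3.3. Then $r\le m-2$, so the claimed bound is at least 2. If a failure leads to an unbalanced stage, the next round wins. If it leads to a balanced stage, that stage has at least $r+2$ cells, and the induction hypothesis applies. ∎

These lemmas remain valid if the initial colours also contain labels that are invariant under the renamings of $G$. We use such labels once, in Section 6.

**Theorem 3.6.** *For an $m$-choice game $G$, the following are equivalent:*

1. *$G$ is solvable;*
2. *$G$ has no free polarity;*
3. *CS has GCT at most $\lceil m/2\rceil$ in $G$.*

*Proof.* By Lemma 2.4, it remains to derive the third condition from the second. If the initial stage is balanced, Lemma 3.5 gives the bound $\lfloor(m-1)/2\rfloor+1=\lceil m/2\rceil$. If it is unbalanced, so is the next stage, and CS wins in two rounds. This suffices for $m\ge3$.

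The games with $m\le2$ are $K_{1,1}$, $K_{1,2}$, $K_{2,2}$, $\mathsf{CM}_2$ and the path with three edges. Only $K_{1,2}$ is unbalanced, and there every pair wins. ∎

**Example 3.7.** Consider the cycle with $2m$ vertices, $m\ge2$. Its polarities are the reflections through midpoints of edges, which are not free, and for odd $m$ the antipodal map, which is free. So the cycle is solvable exactly for *even* $m$, the opposite of $\mathsf{CM}_m$.

For another example, let one player pick a point and the other a line of a finite projective plane, and let incident pairs win. Baer [3] proved that every polarity of a finite projective plane maps some point to a line through that point. Hence all these games are solvable.

## 4 A Protocol for Using Spare Rounds

We next show how a few spare rounds make any guarantee fast on average. Call a protocol **fresh** in $G$ if, at every stage it reaches, either it wins the coming round with certainty or neither player can repeat an earlier choice.

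**Lemma 4.1.** *Every solvable game has a fresh protocol with the optimal GCT.*

*Proof.* Let $g(S)$ be the least GCT from the stage $S$. For one stage $S$ in each renaming class with $g(S)<\infty$, use the first move of a protocol attaining $g(S)$. By induction on $g(S)$, the resulting protocol attains $g(S)$ from every such stage.

Suppose that $2\le g(S)<\infty$ and that at $S$ a player may repeat her choice from round $i$. By Lemma 2.3, $S$ has a swap. So the whole pair $(c_i,d_i)$ may be repeated, giving a stage $S'$ with $g(S')<g(S)$. But inserting a copy of round $i$ into the histories does not change which maps are renamings. The players can therefore act from $S$ as if they were at $S'$. This gives $g(S)\le g(S')$, a contradiction. ∎

Fix a fresh protocol $\pi$ with finite GCT $g$, and a number $x\ge\max\{g,3\}$. Put $U_0=x$ and $U_j=3U_{j-1}^{1/3}$. Then

$$3\le U_j\le3^{3/2}x^{3^{-j}}<6x^{3^{-j}}.$$

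**Definition 4.2.** The **repeat-or-proceed protocol** (RP) with $s$ spare rounds keeps a *record* $H$, initially empty, and a counter $j$, initially $s$. The record is a subsequence of the history, and $k$ denotes its length.

Put $\varepsilon=U_{j-1}^{-1/3}$ if $j\ge1$, $k\ge U_{j-1}^{1/3}$, and $\pi$ is not certain to win the coming round at the stage $(G,H)$. Otherwise put $\varepsilon=0$. With probability $1-\varepsilon$, a player *proceeds*, choosing as $\pi$ does at $(G,H)$. With probability $\varepsilon$, she *repeats* her choice from a uniformly random round of $H$. After a failure:

- if both proceeded, the round is appended to $H$;
- if both repeated the same round, $j$ decreases by one;
- otherwise they follow the leader, who is the only player that repeated or the one that repeated the earlier round.

By freshness, the $k$ choices of a player in $H$ are distinct, and when $\varepsilon>0$ a proceeding player picks none of them. So the three cases can be read from the history, and RP is a structural protocol.

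**Theorem 4.3.** *Let $G$ be a solvable game with optimal GCT $g$. Let $x\ge\max\{g,3\}$ and $s\ge0$. Then some protocol has GCT at most $g+s$ and ECT at most $3-2p+31\rho(x,s)$, where $p$ is its probability of winning the first round.*

*Proof.* Take $\pi$ from Lemma 4.1 and consider RP. The record is a losing play of $\pi$, so $k\le g-1$, and $k\le g-2$ whenever $\varepsilon>0$. In the state $(H,j)$, exactly $k+s-j$ rounds have been played. Hence the game ends within $g+s$ rounds, also when it ends by following a leader.

Let $X(H,j)$ be the expected number of further *failed* rounds from the state $(H,j)$. We show by induction on $j$ that $X(H,j)\le U_j$ for every non-empty losing play $H$ of $\pi$. For $j=0$ this holds since $g\le x$.

Let $j\ge1$ and $\ell=U_{j-1}^{1/3}$. Let $M$ be the maximum of $X(H,j)$ over the finitely many records of length $k\ge\ell$, or 0 if there are none. For such a record, either $X(H,j)=0$, or $\varepsilon=1/\ell$ and

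$$X(H,j)\le1+(1-\varepsilon)^2M+\frac{\varepsilon^2}{k}\,U_{j-1}\le2+(1-\varepsilon)M .$$

Thus $M\le2\ell$. A shorter non-empty record reaches length at least $\ell$ after fewer than $\ell$ failures. So $X(H,j)\le3\ell=U_j$, as claimed.

After a failed first round, the expected remaining time is therefore at most $1+6x^{3^{-s}}$. If $s\le\sigma(x)$, this is at most $2+31\rho(x,s)$.

If $s>\sigma(x)$, we modify the protocol. Let $s_0=\lceil\sigma(x)\rceil$ and $w=s-s_0$. After a failed first round, insert $w$ wait-or-move rounds as in [7]. In each of them a player, with equal probabilities, repeats her first choice or picks a uniformly random neighbour of the other player's first choice. Such a round wins with probability at least $\frac12$. If all of them fail, the players ignore them and continue RP with $s_0$ spare rounds.

The GCT is still at most $g+s$. Since $x^{3^{-s_0}}\le e$ and $2^{-w}\le2\rho(x,s)$, the expected time after a failed first round is at most

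$$\sum_{i<w}2^{-i}+2^{-w}(1+6e)=2+2^{-w}(6e-1)\le2+31\rho(x,s).$$

In both cases the ECT is at most $1+(1-p)(2+31\rho(x,s))$. ∎

Taking $x=m$ and using Theorem 3.6 gives the last claim of Theorem B.

## 5 Optimizing Expected Coordination Times under a Deadline

Throughout this section, $m=2K+1\ge3$. For $1\le k\le K$, we write $u=m-2k$. This is the number of untouched rows when $2k$ rows are touched.

Define $Y(k,j)=(u-4)/3$ if $j=0$ or $u\le3$. For $u\ge3$, write

$$B(k,j)=\Bigl(1-\frac1u\Bigr)\bigl(Y(k+1,j)+2\bigr)-1 .$$

For $u\ge5$ and $j\ge1$, define $Y(k,j)$ by

$$\frac1{Y(k,j)}=\frac1{B(k,j)}+\frac{2k}{Y(k,j-1)}.\tag{2}$$

The next proof shows that all terms in (2) are positive.

**Theorem 5.1.** *From a paired stage of $\mathsf{CM}_m$ with $2k\ge2$ touched rows, the least ECT among protocols with GCT at most $K-k+1+j$ is $Y(k,j)+2$. Consequently,*

$$E(m,s)=3-\frac2m+\Bigl(1-\frac1m\Bigr)Y(1,s).$$

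*An optimal protocol picks a uniformly random untouched row with probability $q$, and a uniformly random touched row otherwise. Here $q=1$ if $j=0$ or $u\le3$, and $q=Y(k,j)/B(k,j)$ in all other cases. At an unpaired stage it follows a leader.*

*Proof.* We use induction on $K-k+j$, proving also that $Y(k,j)>0$ for $u\ge5$. If $u=1$, the players pick the last row and win in $1=Y(K,j)+2$ rounds.

Let $u\ge3$, and consider any protocol meeting the deadline. Player 1 picks a uniformly random untouched row with some probability $q$, and each touched row $x$ with some probability $f_x$. By the swap of Lemma 2.5, player 2 uses the same $q$ and picks $\tau(x)$ with probability $f_x$. Put

$$\alpha=\sum_xf_x^2,\qquad\beta=\sum_xf_xf_{\tau(x)} .$$

Then $\beta\le\alpha$ and $(1-q)^2/(2k)\le\alpha\le(1-q)^2$. If $f$ is uniform, then $\alpha=\beta=(1-q)^2/(2k)$. By the induction hypothesis and Lemmas 2.3 and 2.5, the outcomes are as follows.

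| Outcome | Probability | Least remaining ECT |
|---|---|---|
| the same row | $q^2/u+\beta$ | $0$ |
| different untouched rows | $q^2(1-1/u)$ | $Y(k+1,j)+2$ |
| touched rows $x$ and $\tau(x)$ | $\alpha$ | $Y(k,j-1)+2$ |
| an unpaired stage | $1-q^2-\alpha-\beta$ | $1$ |

If $j=0$, the third outcome makes the deadline impossible to meet, by Lemma 2.5. So $q=1$, and the least ECT is $2+B(k,0)=2+(u-4)/3$.

If $j\ge1$, all outcomes are compatible with the deadline. With optimal continuation, the ECT minus 2 is

$$q^2B(k,j)+\alpha\,Y(k,j-1)+(\alpha-\beta).\tag{3}$$

For $u=3$ we have $B(k,j)=Y(k,j-1)=-\frac13$. Since $q^2+\alpha\le1$, the minimum of (3) is $-\frac13$, attained at $q=1$.

For $u\ge5$ we have $Y(k,j-1)>0$ and $Y(k+1,j)\ge-\frac13$, so $B(k,j)\ge\frac13$. Hence a uniform $f$ is optimal, and (3) becomes

$$q^2B(k,j)+(1-q)^2\,\frac{Y(k,j-1)}{2k}.$$

The minimum of this quadratic is the positive number $Y(k,j)$ given by (2). It is attained at $q=Y(k,j)/B(k,j)$.

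Finally, the first round of $\mathsf{CM}_m$ is necessarily uniform. It fails with probability $1-\frac1m$, leaving $k=1$ and $j=s$. ∎

A later deadline cannot increase the least ECT, so $Y(k+1,j)+2\le Y(k+1,0)+2=u/3$. It follows that for $u\ge5$,

$$B(k,j)\ge Y(k+1,j)+\tfrac23\ge\tfrac13 .\tag{4}$$

**Example 5.2.** For $m=7$, equation (2) reads $1/Y(1,j)=3+2/Y(1,j-1)$, with $Y(1,0)=\frac13$. Hence

$$E(7,s)=2+\frac57+\frac{2}{7\,(2^{s+1}-1)} .$$

This starts at 3, the ECT of LA, and decreases to $2+\frac57$, the ECT of WM.

We now estimate the recursion, first uniformly in $m$ and $s$.

**Theorem 5.3.** *For all odd $m\ge7$ and all $s\ge0$,*

$$\frac{\rho(m,s)}{600}\le E(m,s)-\Bigl(3-\frac2m\Bigr)\le31\rho(m,s).$$

*Proof.* The upper bound is Theorem 4.3 with $x=m$ and $p=1/m$. For the lower bound, write $\sigma=\sigma(m)$.

*Case 1: $s\le\sigma-1$.* Let $z=m^{3^{-s}}\ge e^3$ and $N=\lfloor z/8\rfloor\ge2$. Put $N_s=N$ and $N_{j-1}=3N_j^3$. Then

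$$N_0\le(\sqrt3N)^{3^s}\le(z/4)^{3^s}\le m/4\le K-2,$$

so $u\ge5$ for all $k\le N_0$. We claim that

$$Y(k,j)\ge\frac{N_j-k}{3}\qquad(0\le j\le s,\ \ 1\le k\le N_j).$$

For $j=0$, this follows from $Y(k,0)=(2K-3-2k)/3$. For $j\ge1$, assume the claim for $j-1$ and use downward induction on $k$. The case $k=N_j$ holds by positivity.

For $k<N_j$, the claim for $j-1$ gives $Y(k,j-1)\ge(3N_j^3-N_j)/3\ge\frac23N_j^3$. By (4) and the claim for $k+1$, we have $B(k,j)\ge b$, where $b=(N_j-k+1)/3\le N_j/3$. So (2) gives

$$Y(k,j)\ge\frac{b}{1+2kb/Y(k,j-1)}\ge b-\frac{2kb^2}{Y(k,j-1)}\ge b-\frac13=\frac{N_j-k}{3}.$$

This proves the claim. In particular, $Y(1,s)\ge(N-1)/3\ge\max\{\frac13,\frac z{72}\}$, and here $z=\rho(m,s)$.

*Case 2: $s>\sigma-1$.* Let $s_0=\max\{0,\lfloor\sigma\rfloor-1\}$, so that $\sigma-2<s_0\le s$. Then $Y(1,s_0)\ge\frac13$. This follows from Case 1 if $\sigma\ge1$, and from $Y(1,0)=(m-6)/3$ otherwise. By (2) and (4), we have $1/Y(1,j)\le3+2/Y(1,j-1)$. Therefore

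$$\frac1{Y(1,s)}+3\le6\cdot2^{s-s_0}\le24\cdot2^{s-\sigma}.$$

In this case $\rho(m,s)\le e^3\,2^{\sigma-s}$.

In both cases $Y(1,s)\ge\rho(m,s)/(24e^3)$. Since $1-\frac1m\ge\frac67$, Theorem 5.1 gives the lower bound. ∎

For the exact constant we use the Airy function $\mathrm{Ai}$. It satisfies $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$, both $\mathrm{Ai}(x)$ and $\mathrm{Ai}'(x)$ tend to 0 as $x\to\infty$, and

$$\varphi:=-\frac{\mathrm{Ai}(0)}{\mathrm{Ai}'(0)}=\frac{\Gamma(1/3)}{3^{1/3}\,\Gamma(2/3)};$$

see [9, Sections 9.2 and 9.7]. Thus $\kappa=2^{-1/3}\varphi$.

**Theorem 5.4.** *For fixed $s\ge0$ and odd $m\to\infty$, we have $E(m,s)\sim\kappa^{\frac32(1-3^{-s})}(m/3)^{3^{-s}}$.*

*Proof.* Let $F_0=m/3$ and $F_j=\kappa F_{j-1}^{1/3}$, so that the claimed expression is $F_s$. By Theorem 5.1, it suffices to show that for each fixed $j$,

$$Y(k,j)\sim F_j\quad\text{whenever }1\le k=k(m)=o(F_j).$$

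This is clear for $j=0$. Assume it for $j-1$, and put $L=(F_{j-1}/2)^{1/3}$. Then $F_j=\varphi L$, $L\to\infty$, $L=o(F_{j-1})$ and $L=o(m)$.

Fix $M\ge2$ and let $N=\lfloor ML\rfloor$. Uniformly for $1\le k\le N$, we have $Y(k,j-1)=2L^3(1+o(1))$ and $1/u=o(1/L)$.

We first make the recursion linear. Choose $a_N,b_N>0$ with $a_N+b_N=1$ and $Y(N,j)=La_N/b_N$. For $k<N$, put

$$a_k=\Bigl(1-\frac1u\Bigr)a_{k+1}+\Bigl(1-\frac2u\Bigr)\frac{b_{k+1}}L,\qquad b_k=b_{k+1}+\frac{2kL}{Y(k,j-1)}\,a_k .$$

By downward induction and (2), we have $B(k,j)=La_k/b_{k+1}$ and $Y(k,j)=La_k/b_k$. Uniformly in $k$,

$$\begin{pmatrix}a_k\\ b_k\end{pmatrix}=\left[I+\frac1L\begin{pmatrix}0&1\\ k/L&0\end{pmatrix}+o\Bigl(\frac1L\Bigr)\right]\begin{pmatrix}a_{k+1}\\ b_{k+1}\end{pmatrix}.$$

This is Euler's method with step $1/L$, run backwards on $[0,M]$, for the linear system

$$a'=-b,\qquad b'=-xa .$$

Let $(a,b)$ be the solution with $(a(M),b(M))=(a_N,b_N)$. There are $O(L)$ steps, each with matrix norm $1+O(1/L)$ and local error $o(1/L)$. So the total error is $o(1)$, uniformly over the normalized terminal values. For $k=o(L)$ this gives $(a_k,b_k)=(a(0),b(0))+o(1)$.

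It remains to show that the terminal values hardly matter. On $[0,M]$, both $a$ and $b$ are non-negative and non-increasing. Hence

$$b(0)=b(M)+\int_0^Mx\,a(x)\,dx\ge b(M)+\frac{M^2}2a(M)\ge1 .$$

The function $a\,\mathrm{Ai}'+b\,\mathrm{Ai}$ has derivative zero. Comparing its values at 0 and $M$, we obtain

$$\left|\frac{a(0)}{b(0)}-\varphi\right|=\frac{|a(M)\mathrm{Ai}'(M)+b(M)\mathrm{Ai}(M)|}{b(0)\,|\mathrm{Ai}'(0)|}\le\frac{|\mathrm{Ai}'(M)|+|\mathrm{Ai}(M)|}{|\mathrm{Ai}'(0)|}.$$

So the right-hand side bounds $\limsup_m|Y(k,j)/L-\varphi|$ for every $M\ge2$. Letting $M\to\infty$ gives $Y(k,j)\sim\varphi L=F_j$. ∎

This completes the proof of Theorem B.

## 6 The Most Difficult Solvable Games

We now show that the bound of Theorem 3.6 is tight, and that for odd $m$ every game other than $\mathsf{CM}_m$ is easier. Games are compared up to renaming.

**Theorem 6.1.** *For every $m\ge1$, the greatest optimal GCT among solvable $m$-choice games is $\lceil m/2\rceil$.*

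*Proof.* The upper bound is Theorem 3.6, and the lower bound is trivial for $m\le2$. For odd $m$, the game $\mathsf{CM}_m$ is solvable by LA and needs $(m+1)/2$ rounds by Lemma 2.5.

For even $m\ge4$, add one new choice to each side of $\mathsf{CM}_{m-1}$. Join it to all the old choices on the other side, but not to the other new choice. The new choices have degree $m-1\ge3$ and the old ones have degree 2. So the players can ignore the new choices, and the game is solvable.

The lower bound argument of Lemma 2.5 still applies, with the swap also exchanging the two new choices. Indeed, if player 1 may pick her new choice, then both players may do so, and this loses without touching a row. Hence at least $m/2$ rounds are needed. ∎

**Theorem 6.2.** *If $m$ is odd, then every solvable $m$-choice game $G\neq\mathsf{CM}_m$ has optimal GCT at most $(m-1)/2$.*

*Proof.* We may assume $m\ge3$. Call a complete bipartite graph with equal sides and a perfect matching removed a *crown*. A disjoint union of crowns has a free polarity, given by the removed matchings. So $G$ is not such a union.

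*Step 1: reduction to transitive games.* Suppose that $G$ has no swap. Then two rounds suffice by Lemma 2.3, which is enough for $m\ge5$.

Let $m=3$. If some choice is fixed by all renamings of $G$ onto itself, its owner picks it and the other player picks a uniformly random neighbour. This wins at once. Otherwise each side is a single orbit, so the degrees are constant on each side. Then $G$ is $\mathsf{CM}_3$, a crown or a complete bipartite graph. The first two are excluded, and the last is won at once.

Suppose next that $G$ has a swap and its renamings have at least two orbits on the choices. Add the orbits as labels to the initial colouring. The initial stage is balanced and has at least two cells. So Lemma 3.5 gives the bound $\lfloor(m-2)/2\rfloor+1=(m-1)/2$.

We may thus assume that the renamings act transitively on all $2m$ choices. Then $G$ is $k$-regular for some $k$. The value $k=1$ gives $\mathsf{CM}_m$, the value $k=m-1$ gives a crown, and for $k=m$ the game is won at once. So we may assume $2\le k\le m-2$, and hence $m\ge5$.

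*Step 2: twins.* Call two choices *twins* if they have the same neighbours. By transitivity, all twin classes have the same cardinality $t$. Suppose that $t>1$, and contract each class to get an $(m/t)$-choice game $G'$. A free polarity of $G'$ would lift to one of $G$, so $G'$ is solvable. The players can simulate CS in $G'$, choosing uniformly inside each class. Since $m/t$ is odd and less than $m$, this takes at most $(m-1)/2$ rounds. So we may assume that no two distinct choices are twins.

*Step 3: the second round.* Let the uniform first round fail with the pair $(c,d)$, giving the stage $S$. We must win from $S$ in $(m-3)/2\ge1$ rounds. The protocol CS does so if $S$ is unbalanced or has a winning cell. By Lemma 3.5, it also does so if $S$ is balanced with at least four cells.

Assume that none of these holds. Let $P$ be the set of neighbours of $c$ or $d$, and let $Q$ be the set of choices outside $\{c,d\}\cup P$. The three sets $\{c,d\}$, $P$ and $Q$ are non-empty unions of cells, so they are exactly the cells. Their sizes are $1$, $k$ and $y=m-1-k$. Put $a=\deg(P,P)\le k-1$ and $b=\deg(Q,Q)\le y-1$. Then $\deg(P,Q)=k-1-a$ and $\deg(Q,P)=k-b$, so (1) gives

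$$k(k-1-a)=y(k-b).\tag{5}$$

If $b=0$, every choice in $Q\cap C_1$ is a twin of $c$. Hence $b\ge1$ and $y\ge2$.

If $a=k-1$, then $\{c,d\}\cup P$ induces a crown with no edges to $Q$. This crown is connected, because $k\ge2$. By transitivity, $G$ is then a union of crowns, which is impossible. Hence $a\le k-2$.

By (5) and $b\ge1$, we now have $0<\deg(Q,P)<k$. So $P$ and $Q$ are not homogeneous to each other, and both are active.

Suppose that $a\ge1$ or $b\le y-2$. In the first case $k\ge3$, and the players pick uniformly from $P$. Otherwise $y\ge3$, and they pick uniformly from $Q$. Either way $m=1+k+y\ge6$, so $m\ge7$. By Lemma 3.4, a failure splits the chosen cell into at least three cells and the other into at least two. The new stage thus has at least six cells. If it is unbalanced, one more round wins. If it is balanced, $\lfloor(m-6)/2\rfloor+1=(m-5)/2$ more rounds suffice. In both cases the players win from $S$ within $(m-3)/2$ rounds.

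The remaining case is $a=0$ and $b=y-1$. Then (5) gives

$$k(k-1)=y(k+1-y)\le\frac{(k+1)^2}4 .$$

This forces $k=2$, and then $y=2$ and $m=5$. A transitive 2-regular bipartite graph on ten vertices is the 10-cycle. It is not solvable by Example 3.7, so this case does not occur. ∎

Theorems 3.6, 6.1 and 6.2 together give Theorem A. They also show that, for odd $m$ and a common deadline, every other solvable $m$-choice game has at least one more spare round than $\mathsf{CM}_m$. This has the following consequence.

**Theorem 6.3.** *Let $m$ be odd and $0\le s\le\sigma(m)-3$. Then every solvable $m$-choice game $G\neq\mathsf{CM}_m$ has a protocol with GCT at most $\lceil m/2\rceil+s$ and ECT strictly less than $E(m,s)$.*

*Proof.* Let $z=m^{3^{-s}}\ge e^{27}$. By Theorem 6.2, we may apply Theorem 4.3 to $G$ with $x=m$ and $s+1$ spare rounds. The resulting ECT is at most $3+31z^{1/3}$. By Theorem 5.3, $E(m,s)\ge2+z/600$, which is larger. ∎

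## 7 Conclusion

We characterized the two-player WLC-games in which coordination can be guaranteed, and found the exact worst-case time as a function of game size. For odd $m$, the game $\mathsf{CM}_m$ is the uniquely most difficult solvable $m$-choice game in the worst case. We also found optimal protocols for it under every feasible deadline. The expected time is linear in $m$ under the tightest deadline, but about $\log_3\ln m$ spare rounds reduce it to a constant.

Two questions remain open. Theorem 6.3 covers only $s\le\sigma(m)-3$. For later deadlines and odd $m$, our results show that $\mathsf{CM}_m$ is the most difficult solvable game only up to a constant factor, and we do not know whether it is exactly so. Also, our arguments use the fact that any asymmetry between two players yields a leader. With more players, a round can break some symmetries and preserve others, so both the best deadline and its price need a new analysis.
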